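# A Short Convergence Proof for the Proximal-Gradient Method in Single and Multi-task Regression with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the $O(1/\epsilon)$ iteration bound of Chen, Lin, Kim, Peña, Carbonell and Xing for regression with an overlapping-group penalty. The usual proofs first establish the regularity of a smoothed penalty and then analyze an accelerated method for general smooth functions. In this paper, we give a proof that does not use the smoothed penalty. Each gradient step of the algorithm is a step on an explicit least-squares function, and all of these functions are slices of one jointly convex function. The Cauchy–Schwarz inequality, the expansion of a quadratic and one telescoping sum then give the theorem, for the original algorithm and with the original constants. No external result is invoked. The same construction also gives a short proof of the smoothness theorem.

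**Keywords:** structured sparsity, overlapping groups, accelerated gradient method, quadratic penalty

## 1 Introduction

In many high-dimensional regression problems, the relevant inputs are expected to occur in known groups. The group lasso [15] expresses this by penalizing a sum of Euclidean norms. When the groups overlap, the penalty is neither smooth nor separable. Chen et al. [5] handle this case with Nesterov's smoothing technique and accelerated scheme [10]. Their main result, Theorem 2 of [5], is an explicit $O(1/\epsilon)$ bound on the number of iterations needed for accuracy $\epsilon$.

The algorithm takes four lines to state, but its proof has several layers. In [5], the smoothed penalty is shown to be differentiable through Fenchel biconjugation and subdifferentials. The Lipschitz constant of its gradient and the rate of the accelerated scheme are both quoted from [10]. Later treatments [3, 4] keep the division into a smoothness theorem and an acceleration theorem. Shorter arguments are now available for each half. Smoothness follows from the theory of the Moreau envelope [3, 9, 11] or from a direct estimate of the inner maximization [7]. Acceleration follows from a telescoping sum [1, 2, 6, 14].

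In this paper, we remove the first half. We give each group its own copy of the coefficients, tie the copies to the originals by a quadratic penalty, and *hold the copies fixed* during each gradient step. The function on which the step is taken is then a quadratic, and the step size can be read from its Hessian. This has three consequences: (a) the proof needs no conjugate functions, no differentiation of a maximum and no descent lemma for general smooth functions; (b) it is short enough to give in full, including the parts that [5] quotes; (c) it applies unchanged to multi-task regression.

The ingredients have precedents. Qin and Goldfarb [12] use variable splitting for overlapping groups. The closest work is that of Tran-Dinh [13], who combines a quadratic penalty, exact minimization in one block and an accelerated step in the other. His theorem concerns a different iteration, with an increasing penalty parameter, and its bound involves a Lagrange multiplier. Diakonikolas and Orecchia [8] exploit, for differentiable objectives, the fact that an exactly minimized block has zero gradient and drops out of the rate. Our telescoping sum is the standard one of [1, 2, 14]. What we contribute is the use of these ideas to reduce the whole proof of the theorem in [5] to one elementary calculation.

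Section 2 treats univariate-response regression, and Section 3 the multi-task case. Section 4 compares the proof with earlier ones, and Section 5 concludes. The two theorems, numbered as in [5], are proved in the Appendix.

## 2 Analysis for Univariate-Response Regression with Structured Sparsity

Let $X\in\mathbb R^{N\times J}$ and $y\in\mathbb R^N$. Let $\mathcal G$ be a nonempty family of possibly overlapping subsets of $\{1,\dots,J\}$, with weights $\omega_g\ge0$, and let $\lambda\ge 0$. The problem is to minimize

$$
f(\beta)=\frac12\|y-X\beta\|^2+\lambda\sum_{g\in\mathcal G}\omega_g\|\beta_g\|. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

### 2.1 Reformulation with a Quadratic Penalty

As in [5], let $C$ be the linear map that sends $\beta$ to the vector with one separate block $(C\beta)_g=\lambda\omega_g\beta_g$ for each group. For any vector $u$ with this block structure, put

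$$
\sigma(u)=\sum_{g\in\mathcal G}\|u_g\|,\qquad\text{and let}\quad D=\frac{|\mathcal G|}{2}.
$$

The penalty in (1) is $\sigma(C\beta)$. The norm $\|C\|$ is written $\|\Gamma\|$ in [5]. Since $C^TC$ is diagonal with entries $\lambda^2\sum_{g\ni j}\omega_g^2$, we have $\|C\|=\lambda\max_j\big(\sum_{g\ni j}\omega_g^2\big)^{1/2}$.

For $\mu>0$, define

$$
P(\beta,u)=\frac12\|y-X\beta\|^2+\frac1{2\mu}\|C\beta-u\|^2+\sigma(u). \tag{2}
$$

For all $\beta$ and $u$,

$$
P(\beta,C\beta)=f(\beta)\le P(\beta,u)+\mu D. \tag{3}
$$

Indeed, with $r_g=\|(C\beta-u)_g\|$, we have $\|(C\beta)_g\|\le\|u_g\|+r_g\le\|u_g\|+\frac{r_g^2}{2\mu}+\frac\mu2$, and we sum over $g$.

### 2.2 The Proximal-Gradient Method

The method of [5] is derived from the smoothed penalty

$$
f_\mu(\beta)=\max_{\alpha\in\mathcal Q}\Big\{\langle\alpha,C\beta\rangle-\frac\mu2\|\alpha\|^2\Big\},\qquad \mathcal Q=\{\alpha:\|\alpha_g\|\le1\text{ for all }g\}. \tag{4}
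$$

Completing the square shows that the maximizer $\alpha(\beta)$ is the point of $\mathcal Q$ nearest to $C\beta/\mu$. We record it together with a residual $u(\beta)$:

$$
\alpha(\beta)_g=\frac{(C\beta)_g}{\max\{\mu,\|(C\beta)_g\|\}},\qquad u(\beta)=C\beta-\mu\,\alpha(\beta). \tag{5}
$$

We need only one property of these vectors.

**Lemma 1.** *For all $\beta$ and $u$, we have $\langle\alpha(\beta),u\rangle\le\sigma(u)$, with equality when $u=u(\beta)$.*

*Proof.* The inequality is Cauchy–Schwarz in each block. For the equality, note that each block $u(\beta)_g$ is either zero or a positive multiple of $\alpha(\beta)_g$, and in the latter case $\|\alpha(\beta)_g\|=1$. □

The step size is $1/L$, where

$$
L=\lambda_{\max}(X^TX)+\frac{\|C\|^2}{\mu}. \tag{6}
$$

We exclude the case $L=0$, in which $f$ is constant. With $\mu=\epsilon/(2D)$, the following is Algorithm 1 of [5], with its weighted sum of gradients $z^t$ written recursively.

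> **Algorithm 1** (Chen et al. [5])
>
> **Initialization:** $w^0=z^{-1}=0$.
>
> **Iterate** for $t=0,1,2,\dots$:
>
> 1. $p^t=X^T(Xw^t-y)+C^T\alpha(w^t)$.
> 2. $\beta^t=w^t-\frac1Lp^t$.
> 3. $z^t=z^{t-1}-\frac{t+1}{2L}p^t$.
> 4. $w^{t+1}=\frac{t+1}{t+3}\beta^t+\frac2{t+3}z^t$.

The analysis in [5] rests on the next theorem, which identifies $p^t$ as the gradient of the smoothed objective. Our convergence proof does not use it. For completeness, we prove it in Appendix A.2.

**Theorem 1.** *For every $\mu>0$, the function $f_\mu$ is convex and continuously differentiable. Its gradient is $\nabla f_\mu(\beta)=C^T\alpha(\beta)$, and this gradient is Lipschitz continuous with constant $\|C\|^2/\mu$.*

### 2.3 Convergence Rate

**Theorem 2.** *Let $\beta^*$ minimize (1). For every $\mu>0$ and every $t\ge0$, Algorithm 1 satisfies*

$$
f(\beta^t)-f(\beta^*)\le\mu D+\frac{2L\|\beta^*\|^2}{(t+1)(t+2)}. \tag{7}
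$$

*In particular, let $\epsilon>0$ and $\mu=\epsilon/(2D)$. Then $f(\beta^t)-f(\beta^*)\le\epsilon$ for every $t\ge\lfloor T\rfloor$, where*

$$
T=\sqrt{\frac{4\|\beta^*\|^2}{\epsilon}\left(\lambda_{\max}(X^TX)+\frac{2D\|C\|^2}{\epsilon}\right)}. \tag{8}
$$

The number $T$ is exactly the bound (11) of [5].

The idea is to measure progress by $P(\beta^t,u^t)$, where $u^t=u(w^t)$ is computed *before* the gradient step and is not updated after it. The step from $w^t$ to $\beta^t$ is then a gradient step on the quadratic $P(\cdot,u^t)$. Moreover, $P$ has a supporting plane at $(w^t,u^t)$ with zero slope in $u$. We can therefore compare with the previous pair $(\beta^{t-1},u^{t-1})$ and with $(\beta^*,C\beta^*)$, at no cost for the change in $u$. Appendix A.3 gives the calculation.

**Remarks (Other losses).** The proof uses only two facts about the loss $h(\beta)=\frac12\|y-X\beta\|^2$. It is convex, and $h(\beta+v)\le h(\beta)+\langle\nabla h(\beta),v\rangle+\frac{L_h}2\|v\|^2$ with $L_h=\lambda_{\max}(X^TX)$. Theorem 2 therefore holds for any differentiable loss with these two properties, with $\nabla h$ used in Step 1 and $L_h$ in (6) and (8).

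## 3 Analysis for Multi-task Regression with Structured Sparsity

Now let $Y\in\mathbb R^{N\times K}$, and let $\mathcal G$ be a family of subsets of the $K$ tasks. For $B\in\mathbb R^{J\times K}$, write $\beta_{jg}=(B_{jk})_{k\in g}$. The multi-task objective of [5] is

$$
f(B)=\frac12\|Y-XB\|_F^2+\lambda\sum_{j=1}^J\sum_{g\in\mathcal G}\omega_g\|\beta_{jg}\|.
$$

Our proofs require only that $C$ be linear and that $\sigma$ be the sum of the Euclidean norms of $2D$ disjoint blocks. Stack the columns of $B$ into one vector. The design matrix becomes $I_K\otimes X$, which has the same norm as $X$. Let $C$ send $B$ to the blocks $\lambda\omega_g\beta_{jg}$, so that $C^TC$ is again diagonal. Theorems 1 and 2 then hold with $\|B^*\|_F$ in place of $\|\beta^*\|$ and with

$$
D=\frac{J|\mathcal G|}2,\qquad\|C\|=\lambda\max_{k}\Big(\sum_{g\ni k}\omega_g^2\Big)^{1/2}.
$$

These are the multi-task constants of [5].

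## 4 Comparison with Earlier Proofs

The table lists what each route must establish when quoted results are counted as part of the proof.

| Step | Chen et al. [5] | Moreau envelope [3, 11] with a potential function [1] | This paper |
|---|---|---|---|
| $f_\mu$ is differentiable | biconjugation and subdifferentials | differentiability of the envelope | not needed |
| $\nabla f_\mu$ is Lipschitz | quoted from [10] | firm nonexpansiveness of the proximal map | not needed |
| Decrease in one step | contained in [10] | integration of the Lipschitz bound | expansion of a quadratic |
| Linear lower bound | convexity and the gradient formula | convexity and the gradient formula | Lemma 1 and the tangent plane of the same quadratic |
| Acceleration | estimate sequences, quoted from [10] | telescoping sum | telescoping sum |

The estimate of Devolder, Glineur and Nesterov [7] can replace the first three rows. It must still bound the maximum (4) at the new point $\beta^t$, using the optimality condition and the strong concavity of the inner problem. Our proof neither solves nor estimates an inner problem at $\beta^t$, because (3) holds for every $u$, including the outdated $u^t$. We claim no novelty for the last row, or for the denominator $(t+1)(t+2)$, which already appears in [10].

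## 5 Conclusions

We gave a self-contained proof of the iteration bound of [5] for single and multi-task regression with overlapping groups. Once the auxiliary variable is held fixed during each step, the algorithm can be analyzed through convex quadratics alone. The smoothness of $f_\mu$ is no longer a prerequisite for convergence, and it follows separately from the same lemma.

## Appendix

### A.1 Geometric Illustration

Take one variable, no loss term and $\mu=C=1$. Then $P(\beta,u)=|u|+\frac12(\beta-u)^2$ describes a family of congruent parabolas in $\beta$, whose vertices lie on the graph of the absolute value.

At $w=2$, formula (5) selects $u=1$. The tangent to the selected parabola at $w$ is the line $\beta-\frac12$. This line lies below *every* parabola of the family, since

$$
P(\beta,u)-\big(\beta-\tfrac12\big)=(|u|-u)+\tfrac12(\beta-u-1)^2\ge0.
$$

The proof in A.3 descends along the selected parabola and uses its tangent to compare with all the others.

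### A.2 Proof of Theorem 1

Fix $w$, and let $\ell(\beta)=\langle\alpha(w),C\beta\rangle-\frac\mu2\|\alpha(w)\|^2$. By (4), $\ell\le f_\mu$. On the other hand, for every $\alpha\in\mathcal Q$,

$$
\begin{aligned}
\langle\alpha,C\beta\rangle-\frac\mu2\|\alpha\|^2
&=\langle\alpha,u(w)\rangle+\langle\alpha,C\beta-u(w)\rangle-\frac\mu2\|\alpha\|^2\\
&\le\sigma(u(w))+\frac1{2\mu}\|C\beta-u(w)\|^2
=\ell(\beta)+\frac1{2\mu}\|C(\beta-w)\|^2 .
\end{aligned}
$$

The last equality uses $C\beta-u(w)=C(\beta-w)+\mu\alpha(w)$ and the equality case of Lemma 1. Hence

$$
0\le f_\mu(\beta)-\ell(\beta)\le\frac1{2\mu}\|C(\beta-w)\|^2,
$$

so $f_\mu$ is differentiable at $w$ with gradient $C^T\alpha(w)$. It is convex, being a maximum of affine functions.

Put $a=\alpha(\beta)-\alpha(w)$ and $b=u(\beta)-u(w)$. Lemma 1, applied at $\beta$ and at $w$, gives $\langle a,b\rangle\ge0$. Therefore $\mu\|a\|\le\|\mu a+b\|=\|C(\beta-w)\|$, and $\|C^Ta\|\le\frac{\|C\|^2}{\mu}\|\beta-w\|$. □

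### A.3 Proof of Theorem 2

Write $\alpha^t=\alpha(w^t)$, $u^t=u(w^t)$ and $\delta_t=P(\beta^t,u^t)-f(\beta^*)$.

**One step.** Fix $t$, and consider the convex quadratic

$$
q(\beta,u)=\frac12\|y-X\beta\|^2+\frac1{2\mu}\|C\beta-u\|^2+\langle\alpha^t,u\rangle .
$$

By Lemma 1, $q\le P$, with equality whenever $u=u^t$. Since $Cw^t-u^t=\mu\alpha^t$, the gradient of $q$ at $(w^t,u^t)$ is $(p^t,0)$. Its Hessian in $\beta$ is $X^TX+C^TC/\mu\preceq LI$. Thus, for all $\beta$ and $u$,

$$
P(\beta^t,u^t)+\frac{\|p^t\|^2}{2L}\;\le\;q(w^t,u^t)\;\le\;P(\beta,u)+\langle p^t,w^t-\beta\rangle. \tag{9}
$$

The left inequality comes from expanding $q(w^t-p^t/L,\,u^t)$ about $w^t$. The right one says that the tangent plane of $q$ lies below $q$, and hence below $P$.

**Summation.** Add $t$ times (9) at $(\beta^{t-1},u^{t-1})$ to twice (9) at $(\beta^*,C\beta^*)$. For $t=0$, the terms with coefficient $t$ are omitted. Step 4 and the initialization give $(t+2)w^t-t\beta^{t-1}=2z^{t-1}$, so

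$$
\begin{aligned}
(t+2)\delta_t-t\delta_{t-1}
&\le2\langle p^t,z^{t-1}-\beta^*\rangle-\frac{t+2}{2L}\|p^t\|^2\\
&\le\langle p^t,\;z^{t-1}+z^t-2\beta^*\rangle\\
&=\frac{2L}{t+1}\Big(\|z^{t-1}-\beta^*\|^2-\|z^t-\beta^*\|^2\Big).
\end{aligned}
$$

The last two lines use Step 3, that is, $z^{t-1}-z^t=\frac{t+1}{2L}p^t$. After multiplication by $t+1$, both sides telescope. Since $z^{-1}=0$,

$$
(t+1)(t+2)\,\delta_t\le2L\|\beta^*\|^2 .
$$

By (3), $f(\beta^t)-f(\beta^*)\le\delta_t+\mu D$, which proves (7).

Finally, let $\mu=\epsilon/(2D)$ and $t\ge\lfloor T\rfloor$. Then $(t+1)(t+2)>T^2=4L\|\beta^*\|^2/\epsilon$, so each term on the right of (7) is at most $\epsilon/2$. □
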